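# Asymptotic analysis of the exact isotonic maximum likelihood estimator for grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum likelihood estimator of a non-increasing density in a class of piecewise linear functions is studied when only the counts in intervals of width $h$ are observed. A non-iterative approximation to this estimator is known to have three limiting regimes. The estimator itself is shown to have five, at a point where the density has a negative derivative. Under local smoothness conditions, the limit at a neighboring knot is Chernoff's distribution if $nh^3\to0$, a marginal of a stationary sequence if $h\sim cn^{-1/3}$, and an explicit bounded law, with errors of order $h$, if $nh^3\to\infty$ and $nh^4\to0$. Under a global smoothness condition, it is given by a Brownian taut string if $h\sim cn^{-1/4}$, and is normal with rate $n^{1/2}h$ if $nh^4\to\infty$ and $nh^6\to0$.

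*MSC:* 62G07; 62G20

*Keywords:* Asymptotic distribution; Brownian motion; Counts; Maximum likelihood estimation; Strong approximation; Taut string

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ from a non-increasing density $f$ on $[0,\infty)$, with distribution function $F$ and empirical distribution function $F_n$. Let $h=h_n\to0$ and $x_k=kh$, and suppose that the data have been reduced to
$$n_k=\#\{i:x_{k-1}<X_i\le x_k\},\qquad k=1,2,\dots\tag{1}$$
Without grouping, the non-parametric maximum likelihood estimator (NPMLE) is that of Grenander (1956), whose limiting distribution is due to Prakasa Rao (1969). For the counts (1), Woodroofe and Zhang (1999) introduced the NPMLE $\hat f_n$ among non-increasing, piecewise linear densities with knots $x_k$, and computed it by the EM-algorithm. They also proposed an approximation $\bar f_n$, in which each count is divided equally between the two adjacent knots.

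Zhang, Kim and Woodroofe (2001) found the limiting distributions of $\bar f_n$. Under local smoothness conditions, it behaves like Grenander's estimator if $nh^3\to0$, has an intermediate limit if $h=cn^{-1/3}$, and is asymptotically normal with rate $(nh)^{1/2}$ if $nh^3\to\infty$ and $nh^5\to0$. Tang et al. (2012) obtained a similar trichotomy, together with adaptive confidence intervals, for current status data on a grid. For isotonized kernel estimators, see van der Vaart and van der Laan (2003) and Anevski and Hössjer (2006). All of these estimators are slopes of majorants or minorants of explicit processes. The process that determines $\hat f_n$ involves $\hat f_n$ itself, and we know of no earlier limiting distribution for it.

The purpose of this paper is to remove the approximation from the theory of Zhang et al. (2001). Fix $x_*>0$ with $f'(x_*)=-\beta<0$, so that $f(x_*)>0$. Define $k_n$ by $x_{k_n}<x_*\le x_{k_n+1}$, and let $\alpha_n=(x_{k_n+1}-x_*)/h$. The following conditions are imposed where indicated.

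- **(C1)** $f$ is continuously differentiable near $x_*$.
- **(C2)** $f$ has a Lipschitz derivative near $x_*$.
- **(C3)** $f$ is continuously differentiable on $[0,\infty)$, and $f'$ is an indefinite integral of a function $f''$ of bounded variation on $[0,\infty)$.

Exponential and half-normal densities satisfy all three. The results for $\hat f_n(x_{k_n})-f(x_{k_n})$ are as follows.

| Bandwidth | Condition | Order of error | Limit |
|---|---|---|---|
| $nh^3\to0$ | none further | $n^{-1/3}$ | Chernoff |
| $n^{1/3}h\to c$ | (C1) | $n^{-1/3}$ | solution of (6) |
| $nh^3\to\infty,\ nh^4\to0$ | (C2) | $h$ | explicit law (10) |
| $n^{1/4}h\to c$ | (C3) | $n^{-1/4}$ | taut string |
| $nh^4\to\infty,\ nh^6\to0$ | (C3) | $n^{-1/2}h^{-1}$ | normal |

Thus the normal regime of $\bar f_n$ splits into three. In each of them the NPMLE converges more slowly at the knots than the rate $(nh)^{1/2}$, because it develops a saw-tooth which the likelihood barely detects. In the last two regimes the limit depends on $f$ far from $x_*$. Densities with jumps are not covered in those two regimes, and bandwidths of order $n^{-1/6}$ or larger are not treated.

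Taut strings are familiar as estimators (Davies and Kovac, 2001). The Brownian taut string was studied by Lifshits and Setterqvist (2015) and Schertzer (2018), and the law of its slope was found by Lifshits and Podchishchailov (2024). Here the law of its height is needed, and it is derived directly.

Section 2 contains a finite sample inequality and consistency, Section 3 the local structure of $\hat f_n$, and Section 4 the limit theorems.

## 2. Consistency

Let $N$ be the last index with $n_N>0$, and let $q_k=n_k/(nh)$. For knot values $\theta_0\ge\dots\ge\theta_N\ge0$, write
$$m_k=\tfrac12(\theta_{k-1}+\theta_k),\qquad d_k=\theta_{k-1}-\theta_k .$$
By homogeneity, the NPMLE maximizes
$$\sum_{k=1}^N(q_k\log m_k-m_k)-\kappa\theta_N.\tag{2}$$
Here $\kappa=0$ if densities are cut off at $x_N$, and $\kappa=1/2$ if they must be continuous on $[0,\infty)$. A maximizer exists by compactness of the level sets. Everything below holds for either convention and any measurable choice of maximizer $\theta_k=\hat f_n(x_k)$. Put $\theta_k=0$ for $k>N$.

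Since $q_N>0$, all of $m_1,\dots,m_N$ are positive. Let $R_k=q_k/m_k-1$ and $R_0=\mu_0=0$. The Kuhn–Tucker conditions provide multipliers $\mu_k\ge0$, with $\mu_kd_k=0$, for which
$$\tfrac12(R_k+R_{k+1})=\mu_k-\mu_{k+1},\qquad 0\le k<N.\tag{3}$$
Let $\gamma_k=m_k\mu_k+q_kd_k/(4m_k)\ge0$. Multiplying (3) by $\theta_k$ gives
$$\theta_0=q_1+2\gamma_1,\qquad \theta_k=\tfrac12(q_k+q_{k+1})+\gamma_{k+1}-\gamma_k,\quad 1\le k<N.\tag{4}$$

Call $j\in\{1,\dots,N\}$ a *break* if $d_j>0$ or $j=N$. At a break, the implicit term $\gamma_j$ can be bounded by neighboring counts.

**Lemma 2.1.** *Let $q_0=q_1$. At every break $j$,*
$$\gamma_j\le q_j/2\qquad\text{and}\qquad\gamma_j\le|q_{j-1}-q_j|+|q_j-q_{j+1}|.$$

**Proof.** If $d_j>0$, then $\gamma_j=zq_j$, where $z=d_j/(4m_j)\le1/2$. If $d_N=0$, then $\theta_N>0$, and the Kuhn–Tucker condition for $\theta_N$ is $\mu_N=R_N/2-\kappa$, so that $\gamma_N\le q_N/2$. This proves the first inequality. It also proves the second for $j=N$, since $q_{N+1}=0$.

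Suppose $1<j<N$. Since $\mu_j=0$, (3) gives $R_j+R_{j+1}\le0$. As $m_{j+1}\le m_j$, it follows that $2m_j\ge q_j+q_{j+1}$. By (4),
$$4m_jz=d_j\le\tfrac12(q_{j-1}-q_{j+1})+2zq_j .$$
Hence $zq_{j+1}\le(q_{j-1}-q_{j+1})/4$, and
$$\gamma_j=z(q_j-q_{j+1})+zq_{j+1}\le\tfrac12|q_j-q_{j+1}|+\tfrac14|q_{j-1}-q_{j+1}|.$$

If $j=1<N$, then (3) gives $m_1=q_1$, so $d_1=4\gamma_1$. By (4), $d_1\le(q_1-q_2)/2+3\gamma_1$, and therefore $\gamma_1\le(q_1-q_2)/2$. □

Let $y_k=(k-\frac12)h$ and $G_n(x)=\frac12[F_n(x-h/2)+F_n(x+h/2)]$. Define $H$ on $[0,y_N]$ by linear interpolation of
$$H(0)=0,\qquad H(y_k)=G_n(y_k)+h\gamma_k .$$
By (4), $H$ has slope $\theta_k$ at $x_k$. So it is non-decreasing and concave, it bends only at breaks, and $H(x_k)=h(m_1+\dots+m_k)$ for $k<N$.

**Theorem 2.2.** *If $h\to0$, then with probability one $\sup_{[0,y_N]}|H-F|\to0$, and $\hat f_n(x)\to f(x)$ at every $x>0$ where $f$ is continuous and positive.*

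**Proof.** We have $H(y_k)\ge F_n(x_{k-1})$ for all $k\le N$, and $H(y_j)\le F_n(x_j)$ at breaks by Lemma 2.1. By the Glivenko–Cantelli theorem, $H\ge F-o(1)$ uniformly, and $H\le F+o(1)$ uniformly over breaks. The latter bound extends to $[0,y_N]$ because $F$ is concave. Convergence of concave functions implies convergence of their slopes at points of differentiability, which gives the second assertion. □

## 3. Localization

Write
$$e_k=\theta_k-f(x_k),\qquad\Delta_k=h|f'(x_k)|,\qquad \zeta_k=q_k-Eq_k,$$
$$\xi_k=q_k-\tfrac12[f(x_{k-1})+f(x_k)],\qquad M_k=\sup_{i\ne k}\frac{|(F_n-F)(x_i)-(F_n-F)(x_k)|}{|x_i-x_k|}.$$
By the triangle inequality, both $M_{k+i}$ and $|\zeta_{k+i}|$ are at most $(2|i|+1)M_k$. Below, $C$ denotes constants depending only on $f$ and $x_*$.

**Lemma 3.1.** *Let $h$ be small and $nh\ge1$. Under* (C1), *for all knots $x_k$ in some neighborhood of $x_*$,*
$$EM_k^4\le C(nh)^{-2},\qquad |e_k|\le C(\Delta_k+h^2+M_k)\ \text{ on }\{k<N\}.$$
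*Under* (C3), *these bounds hold for all $k\ge0$.*

**Proof.** We have $p=|F(x_i)-F(x_k)|\le C|i-k|h$. Near $x_*$, this follows from the concavity of $F$, even if $f$ is unbounded. A binomial proportion has fourth central moment at most $3p^2/n^2+p/n^3$. Dividing by $|i-k|^4h^4$ and summing over $i$ proves the first bound.

Let $1\le k<N$, and let $a\le k<b$ be the nearest breaks. Since $H$ is linear on $[y_a,y_b]$ and $H(y_i)\ge G_n(y_i)$,
$$\frac{G_n(y_{k+1})-G_n(y_a)-h\gamma_a}{y_{k+1}-y_a}\le\theta_k\le\frac{G_n(y_b)-G_n(y_k)+h\gamma_b}{y_b-y_k}.\tag{5}$$
If there is no such $a$, the left side is replaced by $G_n(y_{k+1})/y_{k+1}$. Without the terms in $\gamma$, the left side is at least $f(x_{k+1})-M_k$, and the right side is at most $f(x_{k-1})+M_k$.

Under (C3), $f''$ is bounded, so Lemma 2.1 gives
$$\gamma_j\le C(|j-k|+1)(\Delta_k+h^2+M_k),\qquad j=a,b,$$
and the second bound follows.

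Under (C1), $\Delta_k$ is of exact order $h$, and the same estimate of $\gamma_j$ holds if $x_j$ is within a small fixed distance of $x_k$. Otherwise $|j-k|\ge1/(Ch)$, and we use $G_n(y_j)+h\gamma_j\le F_n(x_j)$ in (5). This alters the range of averaging by half a cell. So it multiplies $f(x_{k\pm1})$ by $1+O(h)$, while the random part remains at most $CM_k$.

Finally, let $k=0$. Either $1$ is a break, and (4) and Lemma 2.1 apply, or $N>1$ and $\theta_0=\theta_1$. □

On the scale $\Delta_k$, the conditions (3) have a limiting form. Given a sequence $\varepsilon=(\varepsilon_i)$, call $V=(V_i)_{i\in\mathbb Z}$ a *solution* for $\varepsilon$ if there are $\nu_i$ such that, with
$$r_i=\varepsilon_i-\tfrac12(V_{i-1}+V_i),\qquad D_i=1+V_{i-1}-V_i,$$
we have
$$\tfrac12(r_i+r_{i+1})=\nu_i-\nu_{i+1},\qquad \nu_i\ge0,\quad D_i\ge0,\quad\nu_iD_i=0.\tag{6}$$
A *one-sided solution* $(V_i)_{i\ge0}$ is defined likewise, with $r_0=\nu_0=0$ and with $D_0$ omitted.

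**Lemma 3.2.** *Fix a sequence of samples and indices $j=j_n\to\infty$ with $0<\Delta_j=o(f(x_j))$. Suppose that, for every $i$,*
$$\frac{f(x_{j+i-1})-f(x_{j+i})}{\Delta_j}\to1,\qquad\frac{\xi_{j+i}}{\Delta_j}\to\varepsilon_i,\qquad\frac{e_{j+i}}{\Delta_j}\to V_i,$$
*and that some $D_i$ is positive. Then $V$ is a solution for $\varepsilon$. If instead $j_n\equiv0$, it is a one-sided solution.*

**Proof.** Both $q_{j+i}$ and $m_{j+i}$ are asymptotic to $f(x_j)$. So $j+i<N$ eventually, $f(x_j)R_{j+i}/\Delta_j\to r_i$, and $d_{j+i}/\Delta_j\to D_i$. If $D_i>0$, then $\mu_{j+i}=0$ eventually. Starting from one such $i$, (3) shows that $f(x_j)\mu_{j+i}/\Delta_j$ converges for every $i$. The limits satisfy (6). □

A random sequence $(V_i)$ is called *tight* if the laws of its terms form a tight family. The next lemma adapts the usual energy argument for variational inequalities.

**Lemma 3.3.** *Let $V$ and $V'$ be tight solutions, or tight one-sided solutions, for the same tight $\varepsilon$. Then almost surely $V_{i-1}+V_i=V'_{i-1}+V'_i$ for all $i$. In the two-sided case, if the $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$, then $V=V'$ almost surely.*

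**Proof.** Unless $V_{i+l}-V_i=l$, one of $\nu_{i+1},\dots,\nu_{i+l}$ vanishes, and then $\nu_i\le|r_i|+\dots+|r_{i+l}|$. Taking $l$ large shows that $\nu$ is tight. The same holds for $\nu'$.

Let $v=V-V'$, $u=\nu-\nu'$ and $p_i=(v_{i-1}+v_i)/2$, with $p_0=0$ in the one-sided case. By (6),
$$B_i:=v_i(u_i+p_i/2)=v_i(u_{i+1}-p_{i+1}/2).$$
Hence
$$B_i-B_{i-1}=p_i^2+g_i,\qquad g_i=u_i(v_i-v_{i-1})=\nu_iD_i'+\nu_i'D_i\ge0 .$$
Being monotone and tight, $B$ is almost surely bounded. So $p_i\to0$ and $g_i\to0$ as $|i|\to\infty$. But then
$$B_i=\tfrac12v_ip_i+u_ip_i+\tfrac12g_i\to0$$
in probability. In the one-sided case we also have $B_0=0$. In both cases $B\equiv0$, and so $p\equiv g\equiv0$.

Thus $v_i=(-1)^iv_0$. On $\{v_0\ne0\}$ we have $D_i\ne D_i'$ for every $i$, and $\nu_iD_i=\nu_iD_i'=0$ forces $\nu\equiv0$. Then $r_i=(-1)^ir_0$, and summation gives
$$V_{2i}-2(-1)^iV_i+V_0=2\sum_{j=i+1}^{2i}(-1)^j\varepsilon_j-2\sum_{j=1}^{i}(-1)^j\varepsilon_j$$
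on that event. The left side is tight. In the Gaussian case the right side is $N(0,8i\sigma^2)$, so $P\{v_0\ne0\}=0$. □

For large bandwidths, we distinguish two cases and choose a window $J_n$ in each.

*Case A:* (C2) holds, $nh^3\to\infty$ and $nh^4\to0$. Let $\rho_n\to0$ so slowly that $nh^4/\rho_n\to0$ and $\rho_nnh^3\to\infty$. Let $J_n=\{x:|x-x_*|\le nh^4/\rho_n\}$.

*Case B:* (C3) holds, $\liminf nh^4>0$ and $nh^6\to0$. Let $\rho_n\to0$ so slowly that $n^{1/2}h^3/\rho_n^5\to0$. Let $J_n$ be the component containing $x_*$ of $\{x\ge0:n^{1/2}h^2|f'(x)|\ge\rho_n\}$.

In both cases, let $K_n=\{k:x_k\in J_n\}$.

**Lemma 3.4.** *In Cases A and B there are constants $\eta_n\to0$ such that, with probability approaching one, every $k\in K_n$ satisfies $k<N$ and*
$$\begin{gathered}|e_k|\le\tfrac12(1+\eta_n)\Delta_k,\\ d_k=0\ \Rightarrow\ e_k\ge\tfrac12(1-\eta_n)\Delta_k,\qquad d_{k+1}=0\ \Rightarrow\ e_k\le-\tfrac12(1-\eta_n)\Delta_k.\end{gathered}\tag{7}$$
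*The first implication is omitted for $k=0$.*

**Proof.** We first check that
$$\max_{k\in K_n}\left(\frac{h^2}{\Delta_k}+\frac{\Delta_k}{f(x_k)}\right)\to0,\qquad\sum_{k\in K_n}\frac1{(nh)^2\Delta_k^4}\to0.\tag{8}$$
In Case A the maximum is $O(h)$ and the sum is $O(1/(\rho_nnh^3))$.

In Case B, $\Delta_k\ge\rho_n/(n^{1/2}h)$. Also $\#K_n\le1+f(0)n^{1/2}h/\rho_n$, because $\int|f'|=f(0)$. So the sum is $O(n^{1/2}h^3/\rho_n^5)$, and $h^2/\Delta_k\to0$ uniformly. Taylor's formula and $f\ge0$ give the familiar inequality
$$f'(x)^2\le2f(x)\sup|f''|\tag{9}$$
(see Glaeser, 1963). Hence $\Delta_k/f(x_k)\le Ch^2/\Delta_k$, which proves (8).

By (8) and Lemma 3.1, there are events of probability approaching one on which $\max_{K_n}M_k/\Delta_k$ is bounded by constants tending to zero. Take any samples in these events and any $j=j_n\in K_n$. For fixed $i$, (8) and the Lipschitz property of $f'$ give
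$$\Delta_{j+i}\sim f(x_{j+i-1})-f(x_{j+i})\sim\Delta_j,\qquad M_{j+i}+|\xi_{j+i}|=o(\Delta_j).$$
In particular $q_{j+i+1}>0$, and so $j+i<N$, eventually. By Lemma 3.1, $\limsup|e_{j+i}|/\Delta_j\le C$ for every $i$.

By Lemma 3.2, every subsequential limit $V$ is a bounded solution for $\varepsilon=0$. If $j_n$ stays bounded along the subsequence, we center at knot $0$ and obtain a one-sided solution. Since $0$ is also a solution, Lemma 3.3 gives $V_{i-1}=-V_i$. Thus $D_i=1-2V_i$ and $D_{i+1}=1+2V_i$, and $|V_i|\le1/2$. So (7) holds in the limit with $\eta=0$. As the samples and indices were arbitrary, the lemma follows. □

## 4. Asymptotic distributions

Throughout this section, $W$ is a standard two-sided Brownian motion with $W(0)=0$, and $0<c<\infty$.

### 4.1. $n^{1/3}h\to\infty$

Let $L\le U$ be continuous functions on a compact interval $I$ with an interior point $t_*$. Call an affine function $\ell$ a *lower line* if, for some $a\le t_*\le b$ in $I$,
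$$\ell\le U\text{ on }[a,b],\qquad\ell(a)\le L(a),\qquad\ell(b)\le L(b).$$
Call it an *upper line* if instead $\ell\ge L$ on $[a,b]$ and $\ell\ge U$ at $a$ and $b$. The tube $(L,U)$ is *blocked* if no affine function lies strictly between $L$ and $U$ throughout $I\cap(-\infty,t_*]$, and none does so throughout $I\cap[t_*,\infty)$.

**Lemma 4.1.** *For a blocked tube, the supremum of $\ell(t_*)$ over lower lines equals its infimum over upper lines.*

**Proof.** Let $\ell$ be a lower line on $[a,b]$ and $\ell'$ an upper line on $[a',b']$. Then $\ell\le\ell'$ at $\max(a,a')$ and at $\min(b,b')$, and hence at $t_*$.

It remains to show that every $s$ is the value at $t_*$ of a line of one kind or the other. This is trivial unless $L(t_*)<s<U(t_*)$. In that case, consider rays going right from $(t_*,s)$. By compactness, the slopes of the rays that reach $L$ without first exceeding $U$ form a closed set. So do the slopes of those that reach $U$ without first falling below $L$. These sets are non-empty and cover $\mathbb R$, so they have a common element. The line with this slope meets $L$ or $U$ to the left of $t_*$. According to which it meets first, it is a lower or an upper line. □

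Denote the common value by $T(L,U)$. It is the height at $t_*$ of a string pulled taut in the tube. By the lemma, it does not change when a blocked tube is extended, and $T(-U,-L)=-T(L,U)$.

The tube $(W-1,W+1)$, with $t_*=0$, is almost surely blocked on a large enough interval. Indeed, $|W(2i)-2W(i)|>4$ for some positive and some negative integer $i$.

**Lemma 4.2.** *The variable $Y=\frac12[1-T(W-1,W+1)]$ takes values in $[0,1]$, and*
$$P\{Y\le p\}=(1-p)(1-\pi p\cot\pi p),\qquad0<p<1.\tag{10}$$

**Proof.** Let $s=1-2p$. The event that the ray $s+\lambda t$, $t\ge0$, meets $W-1$ before $W+1$ decreases with $\lambda$. By the gambler's ruin formula, its probability is $Q(4\lambda)$, where
$$Q(z)=\frac{e^{pz}-1}{e^z-1}.$$
Let $\Lambda$ be the supremum of the slopes for which this event occurs, so that $P\{4\Lambda>z\}=Q(z)$. Let $\Lambda'$ be the independent copy obtained from $W(-t)$.

If $\Lambda+\Lambda'>0$, a slope between $-\Lambda'$ and $\Lambda$ gives a lower line through $(0,s)$. If $\Lambda+\Lambda'<0$, it gives an upper line. Hence
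$$P\{T>s\}\le P\{\Lambda+\Lambda'>0\}\le P\{T\ge s\}.$$
Since $Q(-z)=e^{(1-p)z}Q(z)$, integration by parts shows that the middle term is
$$-\int Q(-z)\,dQ(z)=\frac{1-p}2\int e^{(1-p)z}Q(z)^2\,dz=2(1-p)\int_0^\infty\frac{\sinh^2px}{\sinh^2x}\,dx .$$
Using $\sinh^{-2}x=4\sum_{j\ge1}je^{-2jx}$, the last integral equals
$$\sum_{j\ge1}\frac{p^2}{j^2-p^2}=\tfrac12(1-\pi p\cot\pi p).$$
The result is continuous in $p$, and (10) follows. □

Some further notation is needed under (C3). Let $x_+$ be the smallest zero of $f'$ to the right of $x_*$, with $x_+=\infty$ if there is none. Put $t_*=F(x_*)$ and $t_+=F(x_+)$. If $f'$ has a zero in $[0,x_*]$, let $x_-$ be the largest one, and put
$$t_-=F(x_-),\qquad v=\frac{(t_*-t_-)(t_+-t_*)}{t_+-t_-}.$$
Otherwise, in the *reflected case*, put
$$x_-=0,\qquad t_-=-t_+,\qquad v=t_+-t_*.$$
On $I=[t_-,t_+]$, let $\tilde W(t)=W(|t|)$. Let $w(t)=|f'(x)|$, where $x\in[x_-,x_+]$ solves $F(x)=|t|$; by (9), $f'(\infty)=0$. The function $w$ is continuous and vanishes exactly at the ends of $I$. So the tube in part (b) below is blocked.

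**Theorem 4.3.** *Let $e_{k_n}=\hat f_n(x_{k_n})-f(x_{k_n})$.*

(a) *If* (C2) *holds, $nh^3\to\infty$ and $nh^4\to0$, then*
$$e_{k_n}/(\beta h)\Rightarrow Y-\tfrac12,$$
*where $Y$ has the law* (10).

(b) *If* (C3) *holds and $n^{1/4}h\to c$, then*
$$n^{1/2}h\,e_{k_n}\Rightarrow2\left[W(t_*)-T\left(\tilde W-\tfrac14c^2w,\ \tilde W+\tfrac14c^2w\right)\right],$$
*and the limit is non-degenerate.*

(c) *If* (C3) *holds, $nh^4\to\infty$ and $nh^6\to0$, then*
$$n^{1/2}h\,e_{k_n}\Rightarrow N(0,4v).$$

**Proof.** In Case A let $s_n=\beta h/2$, $k^\circ=k_n$ and $t_*=0$. In Case B let $s_n=2/(n^{1/2}h)$ and $k^\circ=0$. Put $\tau_n=4/(nh^2s_n^2)$, which equals $1$ in Case B, and
$$t_k=\tau_n[F(x_k)-F(x_{k^\circ})],\qquad\hat t_k=\tau_n[H(x_k)-H(x_{k^\circ})],\qquad w_k=\frac{\Delta_k}{2s_n}.$$
Define
$$Z_{k^\circ}=0,\qquad Z_k-Z_{k-1}=2(-1)^k\xi_k/s_n,\qquad S_k=Z_k-(-1)^ke_k/s_n .$$
We show that $S$ is nearly a taut string around $Z$, and that $Z$ is nearly Brownian.

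*Step 1: the string.* We have $S_k-S_{k-1}=2(-1)^k(q_k-m_k)/s_n$ and $\hat t_k-\hat t_{k-1}=\tau_nhm_k$. So the polygon through the points $(\hat t_k,S_k)$ has slopes
$$\lambda_k=\frac{2(-1)^kR_k}{s_n\tau_nh}.\tag{11}$$
By (3), $\lambda_{k+1}-\lambda_k$ has the sign of $(-1)^{k+1}(\mu_k-\mu_{k+1})$. It can be positive only if $d_j=0$ for the odd member $j$ of $\{k,k+1\}$, and negative only if $d_j=0$ for the even member. Hence (7) gives, for $k\in K_n$,
$$\begin{gathered}|S_k-Z_k|\le(1+\eta_n)w_k,\\ \lambda_{k+1}>\lambda_k\ \Rightarrow\ S_k\ge Z_k+(1-\eta_n)w_k,\\ \lambda_{k+1}<\lambda_k\ \Rightarrow\ S_k\le Z_k-(1-\eta_n)w_k .\end{gathered}\tag{12}$$

In the reflected case of Case B, $0\in K_n$ for large $n$. Extend $K_n$ symmetrically, with $S,Z,w$ even and $t,\hat t$ odd in $k$. Since $-R_1=2\mu_1$, (12) remains true at $k=0$.

Now let $a\le b$ be in $K_n$, and let $\ell$ be affine with
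$$\ell(\hat t_i)\le Z_i+(1-\eta_n)w_i\ \ (a<i<b),\qquad \ell(\hat t_i)\le Z_i-(1+\eta_n)w_i\ \ (i=a,b).\tag{13}$$
Then $S_k\ge\ell(\hat t_k)$ for $a\le k\le b$. To see this, take a maximal run of indices at which $S_i<\ell(\hat t_i)$. By (12), the polygon is concave along the run, and it is not below $\ell$ at the two flanking indices. This is impossible. The symmetric comparison from above holds as well.

*Step 2: strong approximation.* We claim that, on a suitable probability space,
$$\max_{k\in K_n}|Z_k-W(t_k)|\to0,\qquad\max_{k\in K_n}\frac{|\hat t_k-t_k|}{1+|t_k|}\to0\tag{14}$$
in probability, with $\tilde W$ in place of $W$ in Case B. The second assertion follows from Theorem 2.2 in Case B. In Case A it follows from (7), which gives $m_k/Eq_k\to1$ uniformly over the cells in $J_n$.

For the first assertion we use, as did Zhang et al. (2001), the theorem of Komlós et al. (1975). It states that the uniform empirical process may be constructed within $O_P(n^{-1/2}\log n)$ of a Brownian bridge $W_n(t)-tW_n(1)$ in the supremum norm.

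Generate the counts from a uniform sample, using intervals of lengths $hEq_k$. Place the even-numbered intervals first, in order, and then the odd-numbered ones. Any range of consecutive cells then corresponds to two intervals. Since $Eq_k$ is monotone, their lengths differ by $O(h)$ for every range between $k^\circ$ and an index in $K_n$. If $g_i$ is the increment of $W_n$ over the interval for cell $i$, then, uniformly over these ranges,
$$\frac2{s_n}\sum(-1)^i\zeta_i=\tau_n^{1/2}\sum(-1)^ig_i+\tau_n^{1/2}O_P(n^{-1/2}\log n+h).$$
The remainder is $o_P(1)$ in both cases. The variables $(-1)^i\tau_n^{1/2}g_i$ are independent $N(0,t_i-t_{i-1})$, so they are increments of a Brownian motion. This may be taken to be the same $W$ for all $n$, by generating the other variables from their conditional law given it.

There remains the bias
$$\xi_k-\zeta_k=-\frac1{2h}\int_0^hu(h-u)f''(x_{k-1}+u)\,du=O(h^2).\tag{15}$$
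In Case A, its absolute values sum over $K_n$ to $O(nh^5/\rho_n)=o(s_n)$. In Case B, its alternating sums are $O(h^2)=o(s_n)$, because $f''$ has bounded variation. This proves (14).

*Step 3: the limits.* By passing to subsequences, we may suppose that, almost surely, (14) holds and (12) holds for large $n$. The mesh of the points $t_k$ tends to zero.

In Case A, these points fill out $\mathbb R$, and $w_k\to1$ uniformly. In Case B, they fill out $I$, and $w_k=\frac14n^{1/2}h^2w(t_k)$. Also in Case B, at the two ends of $K_n$,
$$w_k\le\rho_n+Cn^{1/2}h^3\to0.\tag{16}$$

For (a) and (b), fix a lower line $\ell$ of the limiting tube and $\delta>0$. Choose indices whose $t_k$ approach the ends of its interval. By uniform continuity, $\ell-\delta$ satisfies (13) for large $n$. So $\liminf S_{k_n}\ge\ell(t_*)-\delta$. Upper lines are treated alike, and Lemma 4.1 gives $S_{k_n}\to T$.

For (c), let $\ell$ be the chord of $\tilde W$ over $I$, and let $a,b$ be the ends of $K_n$. Then $\ell-\delta$ satisfies (13) for large $n$. At $a$ and $b$ this follows from (16). Near the ends of $I$ it follows from the continuity of $\tilde W-\ell$. Elsewhere it holds because $w_k\to\infty$ uniformly. With the comparison from above, this gives $S_{k_n}\to\ell(t_*)$. Moreover, $W(t_*)-\ell(t_*)$ is $N(0,v)$.

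In every case, then, $(-1)^{k_n}e_{k_n}/s_n=Z_{k_n}-S_{k_n}$ converges in probability to an odd functional of $W$. Its law is symmetric, so the sign may be dropped.

Finally, in (b), there is positive probability that $W$ has so sharp a dip at $t_*$ that the constant $W(t_*)+c^2w(t_*)/8$ is a lower line. So the limit is non-degenerate. □

For example, $v=1-F(x_*)$ for an exponential density, and $v=F(x_*)[1-F(x_*)]$ for a half-normal density.

The next theorem passes from the knot to $x_*$. It shows that the saw-tooth disappears at the midpoints of the cells.

**Theorem 4.4.** *Under the conditions of any part of Theorem 4.3,*
$$\hat f_n(x_*)-f(x_*)=(2\alpha_n-1)e_{k_n}+2(1-\alpha_n)(nh)^{-1/2}Q_n+O(h^2),$$
*where $Q_n\Rightarrow N(0,f(x_*))$, asymptotically independently of the normalized $e_{k_n}$. In particular:*

(i) *If $\alpha_n\to\alpha$, the limits in Theorem 4.3, multiplied by $2\alpha-1$, hold for $\hat f_n(x_*)-f(x_*)$.*

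(ii) *If $\alpha_n=1/2$ and $nh^5\to0$, then $(nh)^{1/2}[\hat f_n(x_*)-f(x_*)]\Rightarrow N(0,f(x_*))$.*

**Proof.** Let $j=k_n+1$. By linear interpolation and (15), the expansion holds with $Q_n=(nh)^{1/2}(m_j-Eq_j)$.

Continue along the subsequences of Step 3. Choose $\delta>0$, depending on $W$, so that $|Z_i-W(t_*)|<(1-\eta_n)w_i$ whenever $|t_i-t_*|\le\delta$ and $n$ is large. By (12), in this range the polygon is convex where $S_i\ge W(t_*)$ and concave where $S_i\le W(t_*)$. It is also bounded there. This follows from (12) in Case A, and from (16) and comparison with constant lines in Case B.

Suppose that $\lambda_j\ge0$. If $S_j\ge W(t_*)$, then by induction all later slopes in the range are at least $\lambda_j$. Otherwise $S_{j-1}\le W(t_*)$, and the same is true of all earlier slopes. Either way, boundedness of $S$ gives $\lambda_j=O(1)$. The case $\lambda_j<0$ is symmetric. So, by (11),
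$$(nh)^{1/2}|q_j-m_j|=\frac{2m_j|\lambda_j|}{(nh)^{1/2}s_n}\to0 .$$
Together with Step 2, this gives
$$Q_n=(nh)^{1/2}\zeta_j+o_P(1)=(-1)^j(\tau_nh)^{-1/2}[W(t_j)-W(t_{j-1})]+o_P(1).$$
The leading term is normal, with variance tending to $f(x_*)$, and its covariance with each $W(t)$ tends to zero. It is therefore asymptotically independent of any fixed functional of $W$. Assertion (i) follows because $(nh)^{-1/2}+h^2=o(s_n)$, and (ii) is immediate. □

### 4.2. $h\sim cn^{-1/3}$

**Theorem 4.5.** *Suppose that* (C1) *holds and $n^{1/3}h\to c$. Let $\varepsilon_i$, $i\in\mathbb Z$, be independent $N(0,\sigma^2)$, where $\sigma^2=f(x_*)/(c^3\beta^2)$. Then* (6) *has an almost surely unique tight solution $V$. It is stationary and non-degenerate, and*
$$n^{1/3}[\hat f_n(x_{k_n+i})-f(x_{k_n+i})]\Rightarrow c\beta V_i$$
*jointly for any finite set of $i$. If $\alpha_n\to\alpha$, then*
$$n^{1/3}[\hat f_n(x_*)-f(x_*)]\Rightarrow c\beta[\alpha V_0+(1-\alpha)V_1].$$

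**Proof.** Let $\Delta=\Delta_{k_n}\sim\beta h$. By (C1), $\xi_{k_n+i}=\zeta_{k_n+i}+o(h)$. So the multinomial central limit theorem gives $(\xi_{k_n+i}/\Delta)_i\Rightarrow\varepsilon$ in the product topology, with undefined terms set to zero.

Since $P\{k_n+i<N\}\to1$, Lemma 3.1 shows that the pairs $(\xi_{k_n+i}/\Delta,\ e_{k_n+i}/\Delta)_i$ are relatively compact in distribution. It also shows that every limit $(\varepsilon,V)$ has $\sup_iEV_i^4<\infty$. Almost surely some $D_i$ is positive, since otherwise $V_i=V_0+i$ for all $i$. By Skorohod's representation and Lemma 3.2, $V$ is a tight solution.

We now use the coupling device of Yamada and Watanabe (1971). Any two limits can be realized with a common $\varepsilon$, conditionally independently given $\varepsilon$. By Lemma 3.3 they coincide. So the limit law is unique, and $V$ is a function of $\varepsilon$.

Since (6) is invariant under shifts, uniqueness implies stationarity. If $V_0$ were constant, then $D\equiv1$ and $\nu\equiv0$, and (6) would make $\varepsilon_0+\varepsilon_1$ constant. The last assertion follows by interpolation, whose error is $o(h)$. □

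### 4.3. $h=o(n^{-1/3})$

For small bandwidths the NPMLE has the same limit as its approximation. Only differentiability at $x_*$ is needed.

**Theorem 4.6.** *If $nh^3\to0$, then*
$$n^{1/3}[\hat f_n(x_*)-f(x_*)]\Rightarrow[4\beta f(x_*)]^{1/3}\operatorname*{argmax}_t\{W(t)-t^2\}.$$

**Proof.** We use the inverse process of Groeneboom (1985). Let
$$A_n(t)=n^{2/3}[G_n(x_*+n^{-1/3}t)-F_n(x_*)-f(x_*)n^{-1/3}t].$$
Then $A_n\Rightarrow A$ uniformly on compact sets, where $A(t)=f(x_*)^{1/2}W(t)-\beta t^2/2$. Further, for some $\delta>0$,
$$|A_n(t)+\beta t^2/2|\le\beta t^2/4+O_P(1)\quad\text{uniformly in }|t|\le\delta n^{1/3}.\tag{17}$$
With $F_n$ in place of $G_n$, these are standard consequences of Theorem 4.7 and Lemma 4.1 of Kim and Pollard (1990). They persist because $A_n$ averages two translates of that process by $\pm n^{1/3}h/2\to0$.

Fix $z$, and let $a_n=f(x_*)+zn^{-1/3}$. By Theorem 2.2 and $f'(x_*)<0$, with probability approaching one there is $j<N$ with $\theta_{j-1}>a_n\ge\theta_j$, and $y_j\to x_*$ in probability. The point $y_j$ maximizes $H(x)-a_nx$. Hence $u_n=n^{1/3}(y_j-x_*)$ satisfies
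$$A_n(u_n)-zu_n\ge A_n(t)-zt-n^{2/3}h\gamma_j\tag{18}$$
at every grid point $t=n^{1/3}(y_k-x_*)$, $k\le N$.

To bound the last term, let $l=\lceil n^{-1/3}/h\rceil$. By the concavity of $H$,
$$lhd_j\le2H(y_j)-H(y_{j-l})-H(y_{j+l})\le2G_n(y_j)-G_n(y_{j-l})-G_n(y_{j+l})+2h\gamma_j .$$
Since $d_j>0$, we have $h\gamma_j=\delta_nlhd_j$, where $\delta_n=q_j/(4lm_j)$. Here $m_j\ge a_n/2$ and $hq_j=O_P(h+n^{-1/2})$, so $\delta_n=o_P(1)$. Moving $2h\gamma_j$ to the left side and using (17) gives
$$n^{2/3}h\gamma_j=o_P(1)(1+u_n^2).$$

Now (17) and (18), at the grid point nearest zero, show that $u_n=O_P(1)$. Since the mesh of the grid tends to zero, the argmax theorem (van der Vaart and Wellner, 1996, Section 3.2) and Brownian scaling yield
$$u_n\Rightarrow\operatorname*{argmax}_t\{A(t)-zt\}\overset{d}{=}\left[\frac{4f(x_*)}{\beta^2}\right]^{1/3}\operatorname*{argmax}_t\{W(t)-t^2\}-\frac z\beta .$$
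Finally, $\hat f_n(x_*)\le a_n$ if $u_n\le-n^{1/3}h/2$, and $\hat f_n(x_*)>a_n$ if $u_n\ge n^{1/3}h/2$. The limit of $u_n$ has a continuous distribution, and the theorem follows. □
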